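# On the Limits of Local Policies in Cooperative Multi-Agent Reinforcement Learning: A Tight Trade-off Between Degree and Broadcast Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ cooperating agents, each reacting to its own weighted average of the population, with no weight exceeding $1/d$. A coordinator may broadcast $k$ bits per step. We prove that, for a sufficiently small discount factor and $d+k$ up to a constant fraction of $N$, the worst-case loss relative to centralised control is $\Theta(e)$, where
$$e\triangleq\min\Big\{1,\sqrt{\tfrac{N}{d(d+k)}}\Big\}.$$
The lower bound holds at every discount factor. In particular, local policies ($k=0$) are asymptotically optimal on all such networks if and only if $d/\sqrt N\to\infty$, although $d\to\infty$ suffices on undirected graphs. We also give upper and lower bounds for each individual network in terms of its PageRank vector. The optimal trade-off is attained by announcing simulated states of the highest-ranked agents.

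## 1 Introduction

Collecting the state of a large multi-agent system is expensive, so one would like each agent to act on its own state alone. Mondal, Aggarwal and Ukkusuri [1] showed that, for a small discount factor, such *local* policies lose only $\mathcal O(1/\sqrt N)$ when all agents interact uniformly. They left non-uniform interaction as an open problem.

There is a natural guess for the answer. If every agent averages over at least $d$ agents, then independent noise in its environment has size $1/\sqrt d$, and one might expect a loss of that order.

We show that this guess is false. Suppose a few influential agents each listen to a separate team of $d$ agents, and each team ought to respond to the state of its listener. Every average in this system has many terms, yet each team needs one specific piece of non-local information. This leads to two questions. On which networks are local policies near-optimal? Where they are not, how much must be communicated?

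### 1.1 Our Contribution

Our main result, Theorem 3, is the rate $e$ displayed above. At $k=0$ it equals $\min\{1,\sqrt N/d\}$. Hence the $1/\sqrt N$ guarantee of [1] extends to all networks of degree $d$ only when $d$ is of order $N$, and no vanishing guarantee is possible when $d=\mathcal O(\sqrt N)$. In the latter regime, a small loss requires order $N/d$ bits per step. The lower bound allows arbitrary coding, memory and shared randomness.

Theorems 1 and 2 bound the loss on an arbitrary row-stochastic network by an explicit function of its PageRank vector. For local policies and non-expansive dynamics, the two bounds match up to constants on every network. We need no convexity or differentiability, no bound on column sums, and no regularity of the centralised policy.

### 1.2 Related Works

**Uniform interaction:** Besides [1], Arabneydi and Aghdam [2] obtain a $1/\sqrt N$ bound for fully decentralised strategies. Motte and Pham [3] compare the unrestricted $N$-agent optimum with its mean-field limit through Bellman operators. We also use a one-step comparison.

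**Non-uniform interaction:** Our interaction model is that of [4], whose approximation result requires doubly stochastic weights, affine rewards and identical Lipschitz policies. The closest bounds on the cost of decentralisation are due to Jackson and Lacker [5]. They treat uncoupled diffusions with smooth convex costs and obtain a gap $\mathcal O(\mathrm{Tr}(J^2)/N)$ for a symmetric interaction matrix $J$. Devey [6] treats interaction through controls. Our $\sqrt N$ threshold comes from combining directed weights with coupled transitions. Another line of work lets agents observe graph neighbourhoods and relies on spatial decay [7, 8].

**Broadcast:** Measuring coordination by the length of a broadcast is due to Cummings et al. [9], who study static problems.

**Techniques:** We use Lagrangian decomposition of weakly coupled problems [10] and coupling to a simulated system [11]. Gaussian width as a measure of mean-field error appears in [12]. Our recursive width estimate follows the layer-by-layer method of [13]. A PageRank-type influence vector also governs aggregate fluctuations in the production networks of [14].

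## 2 Model for Cooperative MARL on a Network

The state and action spaces $\mathcal X,\mathcal U$ are finite, with $|\mathcal X|\ge2$. Put $D\triangleq|\mathcal X|+|\mathcal U|$ and $\mathcal Z\triangleq\mathcal P(\mathcal X)\times\mathcal P(\mathcal U)\subset\mathbb R^D$. Let $\chi(x,u)\in\mathcal Z$ be the pair of point masses at $x$ and $u$. On $\mathbb R^D$ we use the norm $\|(\mu,\nu)\|\triangleq\max\{|\mu|_1,|\nu|_1\}$.

A *network* is a row-stochastic $N\times N$ matrix $W$. Agent $i$ *listens to* $j$ if $W_{ij}>0$. At time $t$, agent $i$ experiences the *field*
$$s_t^i\triangleq\sum_jW_{ij}\chi(x_t^j,u_t^j).$$
It earns $r_t(x_t^i,u_t^i,s_t^i)$ and moves to $x_{t+1}^i\sim P_t(x_t^i,u_t^i,s_t^i)$. Transitions are conditionally independent across agents. The model, the network and the initial states are known. For $\gamma\in(0,1)$, the value of a policy is
$$v\triangleq\frac1N\,\mathbb E\sum_{t\ge0}\gamma^t\sum_i r_t(x_t^i,u_t^i,s_t^i).$$
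The dynamics of [1] correspond to $W_{ij}=1/N$ with time-independent $r,P$.

A *centralised* policy chooses the joint action from the entire history. In a *$k$-bit* policy, a coordinator sees the entire history, including the current states, and broadcasts one of $2^k$ messages at each step. Each agent then acts on its identity, its own history and the messages received so far. Private and shared random seeds are allowed. Local policies are the case $k=0$. We study
$$\Delta_k\triangleq\sup_{\text{centralised}}v-\sup_{k\text{-bit}}v.$$

## 3 A Penalised Mean-Field Framework

We replace the mean-field limit by a relaxed problem in which fields are forecast in advance and forecast errors are penalised. Fix a set $H$ of agents, called *hubs*, a probability vector $p$, and a constant $K$. They are chosen in Section 4.

Let $\bar W$ be $W$ with its diagonal set to zero. For $h\in(1-W_{ii})\mathcal Z$, write
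$$r_t^i(x,u,h)\triangleq r_t\big(x,u,W_{ii}\chi(x,u)+h\big),$$
and define $P_t^i$ likewise.

The relaxed problem starts at a time $\tau$ from hub states $y\in\mathcal X^H$ and laws $\boldsymbol m=(m^j)_{j\notin H}$. Let $\omega_t$ denote the history of hub states from $\tau$ to $t$.

- A *forecast* $f$ assigns to every $\omega_t$ the hubs' actions and a vector $\zeta_t\in\mathcal Z^N$. We put $h_t\triangleq\bar W\zeta_t$.
- A *plan* $(f,\pi)$ also specifies action distributions $\pi_t^j(x,\omega_t)$ for $j\notin H$.

A plan defines a *virtual system* $(\hat x_t,\hat u_t)$. The hubs start at $y$, and the other agents start independently from $\boldsymbol m$. All agents act as planned and move independently by $P_t^i(\hat x_t^i,\hat u_t^i,h_t^i)$.

The law of the hub history depends only on $f$. Given that history, the other agents are independent Markov chains. With $z_t^j\triangleq\mathbb E[\chi(\hat x_t^j,\hat u_t^j)\mid\omega_t]$, define
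$$J(f,\pi)\triangleq\mathbb E\sum_{t\ge\tau}\gamma^{t-\tau}\sum_i\Big[\frac1N r_t^i(\hat x_t^i,\hat u_t^i,h_t^i)-Kp_i\big\|(\bar Wz_t)^i-h_t^i\big\|\Big]. \tag{1}$$
Let $V_\tau(y,\boldsymbol m)$ be the supremum of $J$ over plans. When the start is a deterministic joint state $\boldsymbol x$, we write $V_\tau(\boldsymbol x)$. These functions are bounded uniformly in $\tau$.

**Executing a plan:** The coordinator maintains the virtual hub states and broadcasts them at each step, using $|\mathcal X|^{|H|}$ possible messages. Real hubs play their forecast actions. Every other agent plays $\pi_t^j(x_t^j,\omega_t)$ at its real state.

To update hub $i$, the coordinator takes a maximal coupling of its real and virtual transition laws and samples $\hat x_{t+1}^i$ conditionally on the observed $x_{t+1}^i$. If $H=\emptyset$, nothing is sent and the policy is local and memoryless.

## 4 Main Results

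The following assumptions are in force throughout, for all times and arguments.

**Assumption 1.** $|r_t(x,u,s)|\le M_R$ and $|r_t(x,u,s)-r_t(x,u,s')|\le L_R\|s-s'\|$.

**Assumption 2.** For some $a\in(0,1]$ and $b>0$,
$$|P_t(x,u,s)-P_t(x',u',s')|_1\le 2a\,\mathbf 1\{(x,u)\ne(x',u')\}+b\|s-s'\|.$$

The models of [1] satisfy these assumptions with $a=1$ and $b=2L_P$, where $L_P$ is their transition Lipschitz constant. The condition $\gamma(a+b)<1$ used below is then implied by their condition $\gamma S_P<1$. We call the dynamics *non-expansive* if $a+b\le1$.

Positive constants $c,C$, with or without subscripts, depend only on $\gamma,a,b,M_R,L_R,|\mathcal X|,|\mathcal U|$. They never depend on $N$, $W$, $d$, $k$ or $n$.

When $\gamma(a+b)<1$, put $\theta\triangleq\gamma b/(1-\gamma a)\in(0,1)$ and $K\triangleq(M_R+L_R)/(1-\theta)$. Let $p$ be the PageRank vector with damping $\theta$:
$$p^{\mathsf T}\triangleq\frac{1-\theta}{N}\mathbf 1^{\mathsf T}(I-\theta W)^{-1},\qquad\text{so that}\qquad p_j=\frac{1-\theta}N+\theta\sum_ip_iW_{ij}. \tag{2}$$
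Let $H_n$ consist of the $\min\{n,N\}$ agents of largest PageRank. Then $p_j\le1/(n+1)$ for $j\notin H_n$. Define
$$Q_{ij}\triangleq p_i\bar W_{ij},\qquad A\triangleq Q+Q^{\mathsf T},\qquad \kappa_n\triangleq\sum_i\Big(\sum_{j\notin H_n}A_{ij}^2\Big)^{1/2}.$$

**Theorem 1.** *Let $\gamma(a+b)<1$. For every network and initial state:*

*(a) $\Delta_0\le C\kappa_0$.*

*(b) If also $\gamma\sqrt{|\mathcal X|}<1$, then $\Delta_k\le C\kappa_n$ whenever $k\ge n\log_2|\mathcal X|$.*

The two parts of $A$ have different meanings. The part $Q$ measures an agent's uncertainty about those it listens to. The part $Q^{\mathsf T}$ measures its uncertainty about those who listen to it. Large degree alone makes only the first part small, and the next theorem shows that both matter.

**Theorem 2.** *Let $a+b\le1$. There is one model with three states, two actions, $M_R=1$ and $L_R=0$ with the following property. For every network and all integers $k,n\ge0$, some initial state gives*
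$$\Delta_k\ge c\,\kappa_n-C\sqrt{k/(n+1)}.$$

For non-expansive dynamics, the worst-case loss of local policies is therefore $\Theta(\kappa_0)$ on every network. Moreover, if $\kappa_n\ge2\epsilon/c$, then any scheme guaranteeing loss at most $\epsilon$ needs $\Omega(\epsilon^2n)$ bits.

**Theorem 3.** *Let $1\le d\le N$ and $0\le k\le N$, and put $e\triangleq\min\{1,\sqrt{N/(d(d+k))}\}$.*

*(a) Suppose $\gamma(a+b)<1$, and either $k=0$ or $\gamma\sqrt{|\mathcal X|}<1$. Then $\Delta_k\le Ce$ on every network with entries at most $1/d$.*

*(b) At every discount factor, $\Delta_k\le Ce^\alpha$ on these networks, for some $\alpha\in(0,1]$ depending only on $\gamma,a,b,|\mathcal X|$.*

*(c) For all $\gamma,a,b$, there are $c_0,c>0$ and one model with three states and two actions with the following property. Whenever $d+k\le c_0N$, some network with entries at most $1/d$ and some initial state give $\Delta_k\ge ce$.*

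Thus, at every discount factor and in the range $d+k\le c_0N$, the worst-case loss vanishes if and only if $d(d+k)/N\to\infty$. Three remarks clarify the scope of part (c).

- The model becomes time-independent when $\min\{t,2\}$ is appended to the state. It then satisfies Assumptions 1 and 2 of [1] with $L_P=b$, which may be arbitrarily small.
- The empirical state distribution can be sent in $\mathcal O(\log N)$ bits. Hence the non-local policies of [1] also lose a constant when $d\le\sqrt N$ and $N$ is large.
- The bound remains valid if each agent additionally observes the states of everyone it listens to, directly or indirectly.

The per-network bounds also give a criterion with no restriction on the discount factor.

**Corollary 1.** *Fix any $\gamma,a,b$ and a sequence of networks. Then $\Delta_0\to0$ for every model and every choice of initial states if and only if $\kappa_0\to0$. This condition is the same for every damping $\theta\in(0,1)$ in (2).*

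## 5 Improvement in a Special Case

The guess from the introduction is correct on balanced networks.

**Corollary 2.** *Let $\gamma(a+b)<1$. Suppose $W$ is doubly stochastic with entries at most $1/d$, or is the random-walk matrix of an undirected graph with minimum degree at least $d$. Then $\Delta_0\le C/\sqrt d$.*

This order is sharp by Theorem 2, since disjoint uniform blocks of size $d\ge2$ have $\kappa_0=2\sqrt{d-1}/d$ for every damping. On general directed networks with $d=o(N)$, Theorem 3 shows that the same accuracy requires $\Omega(N)$ bits per step once $d$ is large.

## 6 Roadmap of the Proof

- The penalty in (1) covers the full downstream effect of a forecast error. Hence every plan can be executed with loss $\mathcal O(\kappa_n)$ (Lemma 1).
- For a fixed forecast, duality separates the non-hub agents (Lemma 2).
- Their value functions form a set of Gaussian width $\mathcal O(\kappa_n)$ (Lemma 3). Hub randomness only takes convex combinations, which do not increase width.
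- Consequently, observing all non-hub states is worth $\mathcal O(\kappa_n)$ per step (Lemma 4). This gives Theorem 1.
- The lower bounds use a model whose value is a bilinear form in one round of actions and noise (Lemma 5). For Theorem 3(c), a Hadamard wiring prevents the useful information from being compressed.

## 7 Conclusions

The guarantee of [1] extends to non-uniform interaction, but on directed networks it deteriorates as $\sqrt N/d$. Broadcasting $k$ bits improves this to $\sqrt{N/(d(d+k))}$, and no scheme does better in the worst case.

Our policies may differ between agents, and we do not give an efficient algorithm for computing them. We have not optimised the dependence on $|\mathcal X|$ and $|\mathcal U|$, which is worse than that of [1] on the uniform network. We do not know whether the condition $\gamma\sqrt{|\mathcal X|}<1$ is needed for the exact rate when $k>0$.

## Appendix A: Proof of Theorem 1

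Take $H=H_n$, with $n=0$ in part (a). The lemmas below hold under the hypotheses of the theorem and are proved in Appendices E–H.

### A.1 Auxiliary Lemmas

**Lemma 1.** *Executing a plan that starts from $\boldsymbol x_0$ at time $0$ gives value at least $J(f,\pi)-C\kappa_n$.*

Let $\Lambda$ be the unit ball of the norm dual to $\|\cdot\|$. A *price system* $\lambda$ assigns $\lambda_t^i(\omega_t)\in\Lambda$ to every agent and hub history. Put $\psi_t^j\triangleq K\sum_iQ_{ij}\lambda_t^i$.

Given $(f,\lambda)$ and $j\notin H$, let $\phi_t^j(\cdot)=\phi_t^j(\cdot,\omega_t)$ be the unique bounded solution of
$$\phi_t^j(x)=\max_u\Big[\frac1Nr_t^j(x,u,h_t^j)+\langle\psi_t^j,\chi(x,u)\rangle+\gamma\big\langle P_t^j(x,u,h_t^j),\bar\phi_{t+1}^j\big\rangle\Big]. \tag{3}$$
Here $\bar\phi_{t+1}^j\triangleq\mathbb E[\phi_{t+1}^j(\cdot,\omega_{t+1})\mid\omega_t]$, computed with the hub transition kernel specified by $f$.

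**Lemma 2.** *For some $R(f,\lambda)$ that does not depend on $\boldsymbol m$,*
$$V_\tau(y,\boldsymbol m)=\sup_f\inf_\lambda\Big[R(f,\lambda)+\sum_{j\notin H}\langle m^j,\phi_\tau^j\rangle\Big].$$

The Gaussian width of a set $T$ is $\mathrm{gw}(T)\triangleq\mathbb E\sup_{w\in T}\langle g,w\rangle$, where $g$ has independent standard normal coordinates.

**Lemma 3.** *For fixed $\tau$, $y$ and $(x^j)_{j\notin H}$, the set of vectors $(\phi_\tau^j(x^j))_{j\notin H}$, taken over all $(f,\lambda)$, has Gaussian width at most $C\kappa_n$.*

**Lemma 4.** *If $\boldsymbol x$ has hub coordinates $y$ and independent remaining coordinates $x^j\sim m^j$, then $\mathbb EV_\tau(\boldsymbol x)\le V_\tau(y,\boldsymbol m)+C\kappa_n$.*

### A.2 Proof of the Theorem

Fix a time $t$, a joint state $\boldsymbol x$ and a joint action $\boldsymbol u$. Let $\bar r_t(\boldsymbol x,\boldsymbol u)$ be the resulting average reward and $\boldsymbol x'$ the next joint state. Write $y'$ for the hub coordinates of $\boldsymbol x'$ and $\boldsymbol m'$ for the laws of its other coordinates.

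Consider the plan that first plays $\boldsymbol u$ and forecasts $\zeta_t^j=\chi(x^j,u^j)$. Its first penalty is zero, and its first reward and transition are the real ones. After $y'$ is revealed, the non-hub states remain independent with laws $\boldsymbol m'$. Continuing with a near-optimal plan for each $y'$, and then applying Lemma 4, gives
$$V_t(\boldsymbol x)\ge\bar r_t(\boldsymbol x,\boldsymbol u)+\gamma\,\mathbb EV_{t+1}(y',\boldsymbol m')\ge\bar r_t(\boldsymbol x,\boldsymbol u)+\gamma\,\mathbb EV_{t+1}(\boldsymbol x')-C\kappa_n.$$

Sum this inequality with weights $\gamma^t$ along any centralised policy. Since $V_t$ is uniformly bounded, we obtain $v\le V_0(\boldsymbol x_0)+C\kappa_n/(1-\gamma)$. Executing a plan needs at most $|\mathcal X|^n\le2^k$ messages, so Lemma 1 completes the proof. ∎

## Appendix B: Proof of Theorem 2

### B.1 The Model and an Auxiliary Lemma

Let $\mathcal X=\{-1,0,1\}$, $\mathcal U=\{-1,1\}$ and $r_t(x,u,s)=x$. For $s=(\mu,\nu)$, let $\bar\mu,\bar\nu$ be the means of $\mu,\nu$. Let $\mathrm{Rad}(w)$ be the law on $\{-1,1\}$ with mean $w$, and put $c_*\triangleq\min\{a,b\}/2$. The transitions are as follows.

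- At $t=0$, state $0$ stays at $0$. Any other state moves to $-1,0,1$ with probabilities $a/2,\,1-a,\,a/2$.
- At $t=1$, the next state has law $\mathrm{Rad}\big(c_*(u\bar\mu+x\bar\nu)\big)$.
- At $t\ge2$, the next state has law $\mathrm{Rad}(ax+b\bar\mu)$.

We have $|\mathrm{Rad}(w)-\mathrm{Rad}(w')|_1=|w-w'|$. The means $\bar\mu,\bar\nu$ lie in $[-1,1]$ and are 1-Lipschitz in $s$. Hence Assumption 2 holds.

Start a set $S$ of agents at state $1$ and all others at $0$. Write $\xi^j\triangleq x_1^j$ and $u^i\triangleq u_1^i$, and define
$$Z_i\triangleq\sum_j(p_iW_{ij}+p_jW_{ji})\xi^j,\qquad C_0\triangleq\frac{c_*\gamma^2}{1-\gamma(a+b)}.$$
For $i\notin S$, we have $Z_i=\sum_{j\in S}A_{ij}\xi^j$. The following lemma is proved in Appendix I.

**Lemma 5.** *Let $\mathcal I$ be a set of agents disjoint from $S$, and consider any $k$-bit policy.*

*(a) Its loss relative to the centralised optimum is at least $C_0\sum_{i\in\mathcal I}\mathbb E(|Z_i|-u^iZ_i)$.*

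*(b) If $w\in\mathbb R^S$ is a function of $(u^i)_{i\in\mathcal I}$ with $|w|_2\le L$, then $\mathbb E\langle w,\xi\rangle\le L\sqrt{2k}$.*

### B.2 Proof of the Theorem

Put each agent outside $H_n$ into $S$ independently with probability $1/2$. Let $L_i\triangleq(\sum_{j\notin H_n}A_{ij}^2)^{1/2}$. When $L_i>0$,
$$\mathbb E\Big(\sum_{j\in S}A_{ij}^2\Big)^{1/2}\ge\frac1{L_i}\,\mathbb E\sum_{j\in S}A_{ij}^2=\frac{L_i}2.$$
Since $A_{ii}=0$, the inner sum is independent of the event $i\notin S$, which has probability at least $1/2$. We can therefore fix $S$, disjoint from $H_n$, with
$$\sum_{i\notin S}\Big(\sum_{j\in S}A_{ij}^2\Big)^{1/2}\ge\frac{\kappa_n}4.$$

For $j\in S$, write $\xi^j$ as a uniform sign $\epsilon_j$ times an independent Bernoulli$(a)$ variable. Apply Jensen's inequality to the Bernoulli variables, followed by the Khinchin inequality $\mathbb E|\sum_jw_j\epsilon_j|\ge|w|_2/\sqrt2$ [17]. This gives
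$$\sum_{i\notin S}\mathbb E|Z_i|\ge\frac{a\kappa_n}{4\sqrt2}.$$

Next, $\sum_{i\notin S}u^iZ_i=\langle w,\xi\rangle$ with $w_j=\sum_{i\notin S}A_{ij}u^i$. By (2), $|w_j|\le p_j+p_j/\theta\le2p_j/\theta$. Since $\sum_{j\in S}p_j^2\le1/(n+1)$, Lemma 5 with $\mathcal I$ the complement of $S$ yields
$$\Delta_k\ge C_0\Big[\frac{a\kappa_n}{4\sqrt2}-\frac2\theta\sqrt{\frac{2k}{n+1}}\Big].\qquad∎$$

## Appendix C: Proof of Theorem 3

### C.1 Part (a)

By (2), $p_j\le1/d$ for every $j$. Hence $p_j\le1/\max\{d,n+1\}$ outside $H_n$. Each row of $W$ has squared Euclidean norm at most $1/d$. The triangle and Cauchy–Schwarz inequalities give
$$\kappa_n\le\sum_i\Big(\sum_jQ_{ij}^2\Big)^{1/2}+\Big(N\sum_{j\notin H_n}\sum_iQ_{ji}^2\Big)^{1/2}\le\frac1{\sqrt d}+\sqrt{\frac N{d\max\{d,n+1\}}}.$$
Take $n=\lfloor k/\log_2|\mathcal X|\rfloor$. Then $\max\{d,n+1\}\ge(d+k)/(2\log_2|\mathcal X|)$. Since also $d+k\le2N$, we get $\kappa_n\le C\sqrt{N/(d(d+k))}$. Now apply Theorem 1 and the trivial bound $\Delta_k\le2M_R/(1-\gamma)$.

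### C.2 Part (b)

Choose $\gamma_0\in(0,\gamma]$ with $\gamma_0\max\{a+b,\sqrt{|\mathcal X|}\}<1$. For an integer $T\ge0$, define new rewards $(\gamma_0/\gamma)^{T-t}r_t$ for $t<T$ and zero afterwards. They satisfy Assumption 1 with the same constants. Let $\Delta_k'$ be the gap for these rewards at discount $\gamma_0$.

For any policy, the new value multiplied by $(\gamma/\gamma_0)^T$ equals the original value truncated at time $T$. Therefore
$$\Delta_k\le(\gamma/\gamma_0)^T\Delta_k'+\frac{2M_R\gamma^T}{1-\gamma}. \tag{4}$$
Part (a) gives $\Delta_k'\le Ce$. Take the largest $T$ with $\gamma_0^T\ge e$. Then $\Delta_k\le C\gamma^T\le Ce^\alpha/\gamma$, where $\alpha=\log\gamma/\log\gamma_0$.

### C.3 Part (c)

Decreasing $a$ and $b$ only strengthens Assumption 2, so we may assume $a,b\le1/2$. Use the model of Appendix B. Put $c_1\triangleq a^{5/2}/512$ and $c_0\triangleq c_1^2/768$.

**The network.** Let $n$ be the least power of two with $n\ge32(d+k)/c_1^2$. Then $\max\{2,d\}\le n\le N/12$. Put $q\triangleq\lfloor N/(6n)\rfloor\ge N/(12n)$. Let $B$ be the least power of two with $B\ge\max\{2,d/q\}$. Then $B$ divides $n$, and
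$$B\le\max\{2,\,24nd/N\}\le C/e^2. \tag{5}$$

Let $G$ be the $B\times B$ Sylvester–Hadamard matrix. Its entries are $\pm1$, it satisfies $GG^{\mathsf T}=BI$, and every row except the first sums to zero. There are three kinds of agents.

- There are $n$ *hubs*, divided into blocks of size $B$.
- Each block has $2B$ *teams* of $q$ *workers*, labelled $(\ell,+)$ and $(\ell,-)$ for $1\le\ell\le B$.
- The remaining $N-n-2nq\ge N/2$ agents form the *audience*.

The audience listens uniformly to all hubs. Workers listen uniformly to all workers. The $i$-th hub of a block listens uniformly to the $Bq$ workers in that block's teams $(\ell,G_{\ell i})$, $1\le\ell\le B$. Every row of $W$ is thus uniform on at least $d$ agents.

Only the audience listens to hubs. By (2), all hubs have the same PageRank $p_*$, and
$$p_*\ge\theta(1-\theta)/(2n). \tag{6}$$

**The loss.** Let $S$ be the set of hubs and $\mathcal I$ the set of workers. For a block and a row $\ell$, let $Y_\pm$ be the sum of $\xi^i$ over that block's hubs with $G_{\ell i}=\pm1$. Let $\bar u_\pm$ be the average action of team $(\ell,\pm)$.

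Each worker $j$ in that team has $Z_j=p_*Y_\pm/(Bq)$. By Lemma 5(a), the loss is at least
$$\frac{C_0p_*}B\sum_{\text{blocks},\,\ell}\mathbb E\big[|Y_+|+|Y_-|-\bar u_+Y_+-\bar u_-Y_-\big]. \tag{7}$$
With $w_\ell\triangleq(\bar u_+-\bar u_-)/2\in[-1,1]$ and $\xi$ restricted to the block,
$$\bar u_+Y_++\bar u_-Y_-\le|Y_++Y_-|+w_\ell(G\xi)_\ell.$$

In each block, $|G^{\mathsf T}w|_2^2\le B^2$. Concatenating the $n/B$ blocks and applying Lemma 5(b) gives
$$\mathbb E\sum_{\text{blocks},\,\ell}w_\ell(G\xi)_\ell\le\sqrt{2knB}\le c_1n\sqrt B/4. \tag{8}$$

For $\ell\ne1$, the variables $Y_+,Y_-$ are independent and symmetric, and each is a sum of $M=B/2$ terms. They satisfy $\mathbb EY_\pm^2=aM$ and $\mathbb EY_\pm^4\le aM+3a^2M^2\le4aM^2$. The Paley–Zygmund inequality gives $\mathbb P(Y_\pm^2\ge aM/2)\ge a/16$. Averaging over the signs of $Y_\pm$, we find
$$\mathbb E\big[|Y_+|+|Y_-|-|Y_++Y_-|\big]=\mathbb E\min\{|Y_+|,|Y_-|\}\ge c_1\sqrt B. \tag{9}$$
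At least $n/2$ block–row pairs have $\ell\ne1$, and the left side of (9) is nonnegative for the others. Combining (5)–(9),
$$\Delta_k\ge\frac{C_0p_*}B\cdot\frac{c_1n\sqrt B}4\ge\frac{C_0c_1\theta(1-\theta)}{8\sqrt B}\ge ce.$$

The argument restricts only the workers' information. Workers listen only to workers, whose states at times $0$ and $1$ are all zero. This proves the third remark after Theorem 3. ∎

## Appendix D: Proofs of the Corollaries

**Corollary 1.** For $w\ge0$, let $\kappa[w]$ denote $\kappa_0$ computed with $w$ in place of $p$. This functional is monotone and sublinear, and $\kappa[w]\le2|w|_1$. With $w_t^{\mathsf T}\triangleq\mathbf 1^{\mathsf T}W^t/N$, it follows that for every $t$,
$$(1-\theta)\theta^t\kappa[w_t]\le\kappa_0\le(1-\theta)\sum_{t'\ge0}\theta^{t'}\kappa[w_{t'}].$$
Thus $\kappa_0\to0$ if and only if $\kappa[w_t]\to0$ for every $t$, a condition that does not involve $\theta$.

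For sufficiency, apply Theorem 1(a) in (4), take the limit along the sequence, and then let $T\to\infty$. For necessity, reduce $a,b$ to at most $1/2$ and apply Theorem 2 with $k=n=0$. ∎

**Corollary 2.** In the doubly stochastic case, $p_i=1/N$. In the undirected case, the row vector $(\deg(i)/(Nd))_i$ is invariant under $W$ and dominates the uniform vector, so $p_i\le\deg(i)/(Nd)$. In both cases $Q_{ij}\le1/(Nd)$. Since $\sum_{i,j}Q_{ij}\le1$,
$$\kappa_0\le2\Big(N\sum_{i,j}Q_{ij}^2\Big)^{1/2}\le\frac2{\sqrt d}.$$
Apply Theorem 1(a). ∎

## Appendix E: Proof of Lemma 1

For the analysis, extend the coordinator's coupling to the non-hub agents. If $\hat x_t^j=x_t^j$, set $\hat u_t^j=u_t^j$. Otherwise draw $\hat u_t^j$ independently from $\pi_t^j(\hat x_t^j,\omega_t)$. Couple the real and virtual transitions maximally, independently across agents.

Given the joint past, the virtual actions and transitions have exactly the product laws prescribed by the plan. The virtual marginal is therefore the virtual system of Section 3. For every agent, equal real and virtual states imply equal actions.

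Put $\hat s_t^i\triangleq W_{ii}\chi(\hat x_t^i,\hat u_t^i)+h_t^i$, and define
$$\delta_t^i\triangleq2\,\mathbb P(x_t^i\ne\hat x_t^i),\qquad \eta_t^i\triangleq\mathbb E\|s_t^i-\hat s_t^i\|,$$
$$\varepsilon_t^i\triangleq\mathbb E\|(\bar Wz_t)^i-h_t^i\|+\Big(2D\sum_{j\notin H}\bar W_{ij}^2\Big)^{1/2}.$$

Given $\omega_t$, the vectors $\chi(\hat x_t^j,\hat u_t^j)-z_t^j$ are independent and centred. They have Euclidean second moment at most $2$ and vanish for hubs. Since $\|\cdot\|\le\sqrt D|\cdot|_2$, the last term of $\varepsilon_t^i$ bounds the expected norm of their sum with weights $\bar W_{ij}$. The triangle inequality and Assumption 2 now give, coordinatewise,
$$\eta_t\le W\delta_t+\varepsilon_t,\qquad\delta_{t+1}\le a\delta_t+b\eta_t,\qquad\delta_0=0.$$

Let $\delta,\eta,\varepsilon$ denote the sums over $t$ with weights $\gamma^t$. Then $\delta\le\theta\eta$ and $\eta\le\theta W\eta+\varepsilon$. Hence $\eta\le(I-\theta W)^{-1}\varepsilon$. The real and virtual discounted rewards differ in expectation by at most
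$$\frac1N\mathbf 1^{\mathsf T}(M_R\delta+L_R\eta)\le Kp^{\mathsf T}\varepsilon.$$
The right side is at most the expected total penalty in (1) plus $K\sqrt{2D}\,\kappa_n/(1-\gamma)$. ∎

## Appendix F: Proof of Lemma 2

Fix $f$. For $j\notin H$, let $\rho_t^j(x,u\mid\omega_t)$ be the virtual state–action law along the history $\omega_t$. As $\pi$ varies, $\rho$ ranges over exactly the nonnegative solutions of
$$\sum_u\rho_\tau^j(x,u\mid y)=m^j(x),$$
$$\sum_u\rho_{t+1}^j(x',u\mid\omega_{t+1})=\sum_{x,u}\rho_t^j(x,u\mid\omega_t)\,P_t^j(x,u,h_t^j)(x').$$
Indeed, a policy is recovered from any solution by normalising in $u$. This set and the set of price systems are convex and compact in the product topology.

In (1), substitute
$$-\|(\bar Wz_t)^i-h_t^i\|=\min_{\lambda_t^i\in\Lambda}\big\langle\lambda_t^i,(\bar Wz_t)^i-h_t^i\big\rangle.$$
The law of $\omega_t$ is fixed by $f$, so the resulting expression is affine in each of $\rho$ and $\lambda$. It is continuous because the discounted series converges uniformly. For such a function on compact convex sets, maximum and minimum may be interchanged [16].

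For fixed $\lambda$, the maximisation over $\rho$ separates across agents. Agent $j$ faces a discounted decision problem with state $(x,\omega_t)$ and reward $r_t^j/N+\langle\psi_t^j,\chi\rangle$. Its Bellman equation is (3), so its optimal value is $\langle m^j,\phi_\tau^j\rangle$. The remaining terms involve only the hubs, $h$ and $\lambda$. They form $R(f,\lambda)$. ∎

## Appendix G: Proof of Lemma 3

We use the Sudakov–Fernique inequality [15]: if centred Gaussian processes satisfy $\mathbb E(X_s-X_{s'})^2\le\mathbb E(Y_s-Y_{s'})^2$ for all indices $s,s'$, then $\mathbb E\sup X\le\mathbb E\sup Y$. We also use that Gaussian width is unchanged by convex hulls and is additive over Cartesian products.

**The inputs of one step.** For $\zeta\in\mathcal Z^N$ and $\lambda\in\Lambda^N$, put
$$\sigma^j\triangleq\Big(\sum_iQ_{ji}\zeta^i,\ \sum_iQ_{ij}\lambda^i\Big)=\big(p_jh^j,\ \psi^j/K\big).$$
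Let $\Sigma$ be the set of all resulting vectors $(\sigma^j)_{j\notin H}$. Both $\mathcal Z$ and $\Lambda$ lie in the Euclidean ball of radius $\sqrt D$. With independent standard Gaussian vectors $g^j\in\mathbb R^D$, maximising separately over each $\zeta^i$ and $\lambda^i$ gives
$$\mathrm{gw}(\Sigma)\le\sqrt D\sum_i\Big(\mathbb E\Big|\sum_{j\notin H}Q_{ji}g^j\Big|_2+\mathbb E\Big|\sum_{j\notin H}Q_{ij}g^j\Big|_2\Big)\le2D\kappa_n. \tag{10}$$

**Sensitivity of one step.** By (2), $1/N\le p_j/(1-\theta)$ and $\sum_iQ_{ij}\le p_j/\theta$. The one-step reward in (3) is therefore at most $Cp_j$ in absolute value, so $|\phi_t^j|_\infty\le Cp_j$.

Let $\partial$ denote the difference between the values of a quantity at two triples $(f,\lambda,\omega_t)$. From (3),
$$|\partial\phi_t^j|_\infty\le\gamma|\partial\bar\phi_{t+1}^j|_\infty+\Big(\frac{L_R}N+Cbp_j\Big)\|\partial h_t^j\|+\sqrt2\,|\partial\psi_t^j|_2.$$
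Consequently,
$$|\partial\phi_t^j|_\infty\le\gamma|\partial\bar\phi_{t+1}^j|_\infty+C_1|\partial\sigma_t^j|_2. \tag{11}$$

**The case $H=\emptyset$.** There is only one history, so $\bar\phi=\phi$. Iterating (11) and applying Cauchy–Schwarz,
$$\sum_j|\partial\phi_\tau^j(x^j)|^2\le\frac{C_1^2}{1-\gamma}\sum_{t\ge\tau}\gamma^{t-\tau}|\partial\sigma_t|_2^2.$$
Compare with the Gaussian process $C_1(1-\gamma)^{-1/2}\sum_{t\ge\tau}\gamma^{(t-\tau)/2}\langle g_t,\sigma_t\rangle$, where the $g_t$ are independent. The required width is at most
$$\frac{C_1\,\mathrm{gw}(\Sigma)}{\sqrt{1-\gamma}\,(1-\sqrt\gamma)},$$
and (10) applies.

**The case $\beta\triangleq\gamma\sqrt{|\mathcal X|}<1$.** Let $\Phi_t$ be the set of arrays $(\phi_t^j(x))_{j\notin H,\,x\in\mathcal X}$ over all triples $(f,\lambda,\omega_t)$. The hub transition probabilities defining $\bar\phi_{t+1}^j(x)$ are the same for all $j$ and $x$. Hence $\bar\phi_{t+1}$ lies in the convex hull of $\Phi_{t+1}$.

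By (11),
$$|\partial\phi_t^j|_2\le\beta|\partial\bar\phi_{t+1}^j|_2+C_1\sqrt{|\mathcal X|}\,|\partial\sigma_t^j|_2.$$
Use convexity of the square and sum over $j$. With $C_2^2\triangleq C_1^2|\mathcal X|/(1-\beta)$, this gives
$$|\partial\phi_t|_2^2\le\beta|\partial\bar\phi_{t+1}|_2^2+C_2^2|\partial\sigma_t|_2^2.$$
By Sudakov–Fernique,
$$\mathrm{gw}(\Phi_t)\le\sqrt\beta\,\mathrm{gw}(\Phi_{t+1})+C_2\,\mathrm{gw}(\Sigma).$$
The widths are bounded uniformly in $t$, so iteration yields $\mathrm{gw}(\Phi_\tau)\le C_2\,\mathrm{gw}(\Sigma)/(1-\sqrt\beta)$. The set in the lemma is a coordinate projection of $\Phi_\tau$ and has no larger width. Apply (10). ∎

## Appendix H: Proof of Lemma 4

Apply Lemma 2 to both starting conditions. The forecasts, the price systems and $R$ are the same for both, so
$$V_\tau(\boldsymbol x)-V_\tau(y,\boldsymbol m)\le\sup_{f,\lambda}\sum_{j\notin H}\big[\phi_\tau^j(x^j)-\langle m^j,\phi_\tau^j\rangle\big].$$
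Symmetrise using an independent copy of $\boldsymbol x$. The expectation of the right side is then at most $2\,\mathbb E\sup_{f,\lambda}\sum_j\epsilon_j\phi_\tau^j(x^j)$, with independent uniform signs $\epsilon_j$.

Write standard Gaussians as $g_j=\epsilon_j|g_j|$ and use $\mathbb E|g_j|=\sqrt{2/\pi}$. By Jensen's inequality, the last bound is at most
$$\sqrt{2\pi}\;\mathbb E\sup_{f,\lambda}\sum_{j\notin H}g_j\phi_\tau^j(x^j).$$
Condition on $\boldsymbol x$ and apply Lemma 3. ∎

## Appendix I: Proof of Lemma 5

**(a)** Let $\bar x_t\triangleq(\mathbb Ex_t^i)_i$. Then $\bar x_1=0$ and $\bar x_{t+1}=(aI+bW)\bar x_t$ for $t\ge2$. Also,
$$\bar x_2^i=c_*\,\mathbb E\sum_jW_{ij}(u^i\xi^j+\xi^iu^j).$$
Using (2) and the identity $(1-\gamma a)(1-\theta)=1-\gamma(a+b)$, every policy has value
$$v=\frac{|S|}N+\frac{\gamma^2}N\mathbf 1^{\mathsf T}\big(I-\gamma(aI+bW)\big)^{-1}\bar x_2=\frac{|S|}N+C_0\sum_i\mathbb E[u^iZ_i].$$
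A centralised policy can attain $u^iZ_i=|Z_i|$ for all $i$ simultaneously. The loss is therefore $C_0\sum_i\mathbb E(|Z_i|-u^iZ_i)$. Every term is nonnegative, so the sum may be restricted to $\mathcal I$.

**(b)** Condition on all random seeds of the policy. The law of $\xi$ is unchanged, because the first transition ignores actions and fields. The message at time $0$ is now fixed, and every agent in $\mathcal I$ has state $0$ at times $0$ and $1$. Hence $w$ is determined by the message at time $1$ and takes at most $2^k$ values.

The $\xi^j$ are independent, centred and lie in $[-1,1]$. For each possible value $w'$ and each $s>0$, Hoeffding's lemma gives $\mathbb E\exp(s\langle w',\xi\rangle)\le\exp(s^2L^2/2)$. Therefore
$$\mathbb E\langle w,\xi\rangle\le\frac1s\ln\sum_{w'}\mathbb E\exp\big(s\langle w',\xi\rangle\big)\le\frac{k\ln2}s+\frac{sL^2}2.$$
The infimum over $s>0$ is $L\sqrt{2k\ln2}\le L\sqrt{2k}$. Averaging over the seeds completes the proof. ∎
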